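# How many value functions does it take to refute loss aversion-sensitive dominance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the distributions of gains and losses under two policies are point identified, two one-parameter families of value functions decide loss aversion-sensitive dominance. When only marginal outcome distributions are identified, Firpo, Galvao, Kobus, Parker and Rosa-Dias test a necessary condition built from Makarov bounds. This paper determines how far that condition can be improved by checking richer families of value functions, each with its exact welfare bounds. Fix any continuous baseline distribution with bounded support, and allow policy outcomes to have arbitrary bounded supports. Every $d$-parameter family, in a Vapnik–Chervonenkis sense, then misses violations of dominance of size at least $1/(4d)-\epsilon$ for every $\epsilon>0$, and the constant $1/(4d)$ is exact. Smoothness does not remove the obstruction. Suppose policy outcomes have Lipschitz densities on a fixed interval, the interval and the Lipschitz constant are large enough, and the baseline density is bounded above and away from zero near its median. Then detecting every violation larger than $\epsilon$ takes $\exp(\Theta(\epsilon^{-1/2}))$ value functions. If the same model is point identified by independence, $O(\epsilon^{-1/2})$ suffice.

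> *I have no great faith in political arithmetic.*
>
> Adam Smith, The Wealth of Nations

## 1 Introduction

A policy maker who weighs losses more heavily than gains needs to know how a policy changes individual outcomes. Data usually reveal only the distribution of outcomes under each policy and under the status quo. Many distributions of gains and losses fit such data, and a proposed welfare ranking can be rejected only if it fails for all of them.

Firpo, Galvao, Kobus, Parker and Rosa-Dias (2020), henceforth FGKPR, rank policies by loss aversion-sensitive dominance (LASD). Under point identification, their Theorem 3.1 reduces LASD to two inequalities indexed by one threshold. Under partial identification, their Theorem 3.6 inserts the bounds of Makarov (1982) and Rüschendorf (1982) into these inequalities, and their test uses the resulting necessary condition. They leave open whether going beyond pointwise features of the distribution functions could give an exact criterion.

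A standard minimax argument gives an exact criterion for rejection: compute sharp welfare bounds for *every* loss-averse value function. The purpose of a dominance theorem, however, is to replace all value functions by a small family. We ask how well a small family can do. We measure a violation by the population version of FGKPR's Kolmogorov–Smirnov criterion, minimized over the joint distributions that fit the marginals. We make two contributions.

The first is an exact answer for parametric families. Fix any continuous baseline with bounded support, and put no common bound on the range of policy outcomes. The largest violation that a $d$-parameter family misses is at least $1/(4d)$, and suitable families come arbitrarily close to this value (Theorem 3.2). The constant is the same for every baseline. In comparison, the Makarov condition can miss a violation of size $1$ when the baseline is uniform. For outcomes in $[-R,R]$, the number of value functions needed to detect violations larger than $\epsilon<1/4$ grows like $R^{\lceil 1/(4\epsilon)\rceil}$, provided $1/(4\epsilon)$ is not an integer.

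The second contribution concerns smooth outcomes on a fixed range. We assume Lipschitz densities, a large enough range and Lipschitz constant, and a regular baseline density near the median. No finite-dimensional family is exact in this model either. The number of value functions needed is $\exp(\Theta(\epsilon^{-1/2}))$, against $O(\epsilon^{-1/2})$ when independence is imposed to obtain point identification (Theorem 3.5).

Earlier work shows that particular bounds lose information. Makarov bounds, studied for treatment effects by Fan and Park (2010), are not uniformly sharp (Firpo and Ridder, 2019). Marx (2024) shows by example that adding second-order dominance bounds still does not characterize the possible treatment effect distributions. Our lower bounds are quantitative and cover every family of a given complexity. They also apply to first-order dominance of treatment effects, for which Firpo, Galvao and Parker (2023) test a Makarov condition.

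For one value function, the sharp welfare bounds are optimal transport values; see Ober-Reynolds (2023) and Galichon and Henry (2026). We grant these values at no cost. Our question is thus an approximate analog of the search for small core-determining classes (Galichon and Henry, 2011; Luo and Wang, 2017). It differs from the computational hardness of rearranging finite lists, studied by Haus (2015).

Section 2 defines violations and the dimension of a family. Section 3 states the results and Section 4 draws their consequences for inference. Section 5 concludes. Proofs are in the Appendix.

## 2 Loss aversion-sensitive dominance under partial identification

Let $Z_0,Z_A,Z_B$ be outcomes under the status quo and two policies, with distribution functions $G=(G_0,G_A,G_B)$. The change $X_k=Z_k-Z_0$ has distribution function $F_k$, for $k\in\{A,B\}$.

We fix a continuous baseline $G_0$ with bounded support. After a change of origin and units, its support lies in $[0,1]$. Write $Q$ for its quantile function and
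$$\theta(t)=\sup_z\,\big(G_0(z+t)-G_0(z)\big)$$
for its modulus of continuity. Let $\mathcal G$ be the set of triples with this baseline in which $G_A$ and $G_B$ are continuous and have bounded support.

Let $\mathcal D_k$ be the set of laws of $Z_k-Z_0$ over all couplings of $G_k$ and $G_0$. Any two such couplings can be joined by making $Z_A$ and $Z_B$ independent given $Z_0$. The identified set for $F=(F_A,F_B)$ is therefore $\mathcal D=\mathcal D_A\times\mathcal D_B$. In constructions we may accordingly use a separate copy of $Z_0$ for each policy.

**Definition 2.1.** A *value function* is a non-decreasing $v:\mathbb R\to\mathbb R$ such that $v(0)=0$ and $v(x)+v(-x)$ is non-increasing on $[0,\infty)$. Put $W_v(F_k)=\int v\,dF_k$. We write $F_A\succeq_{LASD}F_B$ if $W_v(F_A)\ge W_v(F_B)$ for every value function $v$.

FGKPR also require differentiability. This gives the same order, because every value function is a locally bounded pointwise limit of differentiable ones.

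Up to additive constants, no other function has its expectation ordered by LASD. Indeed, a larger sure change dominates a smaller one, and a fair bet on $\pm x$ dominates a fair bet on $\pm y$ when $0\le x<y$.

With $D=F_A-F_B$, the criterion functions of FGKPR are, for $x\ge0$,
$$m_1(x)=D(-x),\qquad m_2(x)=D(x)+D(-x),\qquad T_1(F)=\max\{m_1,m_2\}.$$

**Definition 2.2.** The *violation* of LASD at $G$ is
$$\delta(G)=\inf_{F\in\mathcal D}\ \operatorname*{ess\,sup}_{x\ge0}\,T_1(F)(x).$$
A value function $v$ *refutes* LASD at $G$ if
$$\Delta_v(G)=\inf_{F_B\in\mathcal D_B}W_v(F_B)-\sup_{F_A\in\mathcal D_A}W_v(F_A)>0.$$
A family $V$ refutes LASD at $G$ if one of its members does. The *gap* of $V$ is
$$\gamma(V)=\sup\{\delta(G):G\in\mathcal G,\ V\text{ does not refute LASD at }G\}.$$

The essential supremum ignores isolated values that $T_1$ may take at atoms. Let $\mathcal V_1$ be the set of continuous value functions with $v\ge-1$. These satisfy $|v|\le1$.

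**Proposition 2.3.** *The following hold for any marginals with bounded support, continuous or not.*

1. *$\delta(G)=\sup_{v\in\mathcal V_1}\Delta_v(G)$. Moreover, $\delta(G)=0$ if and only if $F_A\succeq_{LASD}F_B$ for some $F\in\mathcal D$.*
2. *Let $v$ be non-decreasing with $|v|\le1$. Changing one of $G_0,G_k$ by at most $t$ in the supremum norm changes each of $\sup_{\mathcal D_k}W_v$ and $\inf_{\mathcal D_k}W_v$ by at most $2t$.*

This proposition is a routine tool. Part 1 is the usual support-function argument for convex identified sets, as in Beresteanu, Molchanov and Molinari (2011).

Counting parameters requires care, since one real number can encode any value function. We instead count the patterns of choice that a family can produce. A *question* $(x,y,r)\in\mathbb R^2\times[0,1]$ asks whether $v(x)\le r\,v(y)$. It compares a sure change $x$ with a lottery that pays $y$ with probability $r$ and zero otherwise.

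**Definition 2.4.** Let $\pi_V(n)$ be the largest number of distinct answer vectors that members of $V$ give to a list of $n$ questions. The family $V$ has *dimension at most $d$* if $\pi_V(n)=O(n^d)$.

Here $\pi_V$ is the Vapnik–Chervonenkis shatter function. Basu and Echenique (2020) measure the complexity of classes of preferences in a similar way.

The definition covers ordinary parametric families. Suppose $t\in\mathbb R^d$ and $(x,t)\mapsto v_t(x)$ is definable in an o-minimal expansion of the real field. Then $\pi_V(n)=O(n^d)$ (Aschenbrenner et al., 2016, Theorem 1.1). By Wilkie (1996), this includes any finite formula built from arithmetic, powers, exponentials, logarithms and case distinctions by inequalities. Finite unions do not increase dimension.

For example, the *threshold functions*
$$-\mathbf 1\{x\le-t\}\qquad\text{and}\qquad \mathbf 1\{x\ge t\}-\mathbf 1\{x\le-t\},\qquad t>0,$$
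form a family of dimension one. Their welfare differences $W_v(F_B)-W_v(F_A)$ equal $m_1(t)$ and $m_2(t)$ for all but countably many $t$. They therefore detect every failure of LASD when $F$ is known.

## 3 The limits of testable criteria

### 3.1 The case of Makarov bounds

The Makarov bounds on $F_k(x)$ are
$$L_k(x)=\sup_y\big(G_k(y)-G_0(y-x)\big),\qquad U_k(x)=1+\inf_y\big(G_k(y)-G_0(y-x)\big).$$
The necessary condition of FGKPR is
$$U_B(-x)-L_A(-x)\ge\max\{0,L_A(x)-U_B(x)\}\quad\text{for all }x\ge0.\tag{1}$$
These bounds are continuous because $G_0$ is, so some threshold function refutes LASD whenever (1) fails. The following result is our benchmark.

**Proposition 3.1.** *If $G\in\mathcal G$ satisfies (1), then $\delta(G)\le1$. If $Z_0,Z_A,Z_B$ are uniform on $[0,1]$, $[-\frac12,\frac12]$ and $[\frac12,\frac32]$, respectively, then (1) holds and $\delta(G)=1$.*

### 3.2 The case of unrestricted outcome distributions

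**Theorem 3.2.** *For every continuous baseline with bounded support and every integer $d\ge1$,*
$$\inf\{\gamma(V):V\text{ has dimension at most }d\}=\frac1{4d}.$$
*The families may depend on the baseline. The infimum is approached by families of smooth value functions.*

The lower bound comes from a population with $2d$ well-separated outcome groups. In each group, policy $B$ pays $\eta$ more than policy $A$, where $\eta$ is the length of the shortest interval that holds half of the baseline.

This advantage can be hidden in any $d$ groups. Assign those groups the lower half of the baseline under $A$ and the upper half under $B$. It cannot be hidden in all groups at once. A refuting value function must therefore rise in at least $d+1$ of the groups.

A small additional group, which strongly prefers $A$, penalizes value functions that rise everywhere. The family must then locate $d+1$ unrelated positions, which $d$ parameters cannot do.

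The same population defeats joint bounds at several thresholds, even when the thresholds are chosen with knowledge of $G$.

**Corollary 3.3.** *For every $d\ge1$ and $\epsilon>0$ there is $G\in\mathcal G$ with $\delta(G)>1/(4d)-\epsilon$ and the following property. For any $x_1,\dots,x_d\ge0$, a single $F\in\mathcal D$ satisfies $T_1(F)(x_i)\le0$ for all $i$.*

There is also a version that needs no notion of dimension. For $\mathcal H\subseteq\mathcal G$, let $\mathcal N(\epsilon,\mathcal H)$ be the smallest size of a family that refutes LASD at every $G\in\mathcal H$ with $\delta(G)>\epsilon$. Let $\mathcal G_R$ consist of the triples in $\mathcal G$ with policy outcomes in $[-R,R]$.

**Corollary 3.4.** *Suppose $0<\epsilon<1/4$ and $1/(4\epsilon)$ is not an integer. As $R\to\infty$,*
$$\mathcal N(\epsilon,\mathcal G_R)\asymp R^{\lceil 1/(4\epsilon)\rceil},$$
*with constants that depend on $\epsilon$ and $G_0$.*

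For comparison, suppose $Z_0$ is known to be independent of each policy outcome. Then $F$ is point identified and inherits the modulus of continuity $\theta$. A grid of $O(R)$ threshold functions detects every violation larger than $\epsilon$.

### 3.3 The case of smooth outcome distributions

The preceding example spreads policy outcomes over a range much wider than the baseline. We now hold the range fixed and impose smoothness. Let $\mathcal G_{R,\Lambda}\subset\mathcal G_R$ consist of the triples in which $G_A$ and $G_B$ have $\Lambda$-Lipschitz densities on $\mathbb R$. We use one assumption on the baseline.

**A1.** There is an integer $\kappa\ge1$ such that $|u-u'|/\kappa\le|Q(u)-Q(u')|\le\kappa|u-u'|$ for all $u,u'$ in a neighborhood of $1/2$.

This holds if $G_0$ has a density that is bounded above and away from zero near its median.

**Theorem 3.5.** *Assume A1, and fix $R\ge9$ and $\Lambda\ge385\kappa$.*

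1. *There are $c,C>0$ such that, for all sufficiently small $\epsilon>0$,*
$$\exp(c\,\epsilon^{-1/2})\le\mathcal N(\epsilon,\mathcal G_{R,\Lambda})\le\exp(C\epsilon^{-1/2}).$$
2. *Every family of finite dimension fails to refute LASD at some $G\in\mathcal G_{R,\Lambda}$ with $\delta(G)>0$.*

Consider again point identification by independence. Each $m_i$ then has a $4\Lambda$-Lipschitz derivative. An interior maximum larger than $\epsilon$ keeps $m_i$ positive within distance $\sqrt{\epsilon/(2\Lambda)}$, and one extra threshold near zero handles a maximum at zero. So $O(\epsilon^{-1/2})$ threshold functions suffice. Without point identification, the *logarithm* of the required number has this order.

**Remark 3.6.** The counting argument behind our lower bounds uses only that $v$ is non-decreasing and $v(0)=0$. The violations in the examples occur among losses. Hence the lower bounds in Theorem 3.2, Corollaries 3.3–3.4 and Theorem 3.5 also hold for first-order dominance of $F_A$ over $F_B$, with violation $\inf_{F\in\mathcal D}\sup_xD(x)$.

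## 4 Implications for inference

Suppose a test has level $p$ at every $G$ where $V$ does not refute LASD, and $V$ has dimension at most $d$. By Theorem 3.2, for every $\epsilon>0$ its power is at most $p$ against some fixed alternative with $\delta(G)>1/(4d)-\epsilon$. This holds at every sample size.

The loss of power is due to the choice of family. Take an i.i.d. sample of size $n_k$ from each $G_k$, and let $\mathbb G$ be the triple of empirical distribution functions. Put
$$r_k=\sqrt{\log(6/p)/(2n_k)},\qquad r=4r_0+2r_A+2r_B.$$

**Corollary 4.1.** *For marginals with bounded support, the test that rejects when $\delta(\mathbb G)>r$ has level $p$ under LASD. Its power is at least $1-p$ whenever $\delta(G)>2r$.*

With samples of size $n$, violations of order $n^{-1/2}$ are therefore detectable uniformly over $\mathcal G$. A test of the first kind can match this rate only if the dimension of its family grows at least in proportion to $\sqrt n$.

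## 5 Conclusion

For continuous baselines with bounded support, the reduction of LASD to a finite-dimensional family of value functions does not survive partial identification. The best $d$-parameter criteria leave a gap of $1/(4d)$ when the range of policy outcomes is unrestricted. In the smooth model of Section 3.3, the number of value functions required is exponential in $\epsilon^{-1/2}$.

These results concern the rejection of dominance. They do not address the sufficient condition of FGKPR, and they do not bound the running time of algorithms that search over all value functions. The families that approach $1/(4d)$ are large finite unions, built to show that the constant is exact. The growth of $\mathcal N(\epsilon,\mathcal G_R)$ as $\epsilon\to0$, for fixed $R$ and without smoothness, remains open.

## Appendix A. Proof of results

### A.1 Results in Section 2

Continuous value functions correspond to pairs of locally finite, non-atomic measures on $[0,\infty)$ through
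$$\alpha_1([0,x])=-v(x)-v(-x),\qquad \alpha_2([0,x])=v(x).$$
The set $\mathcal V_1$ corresponds to pairs of total mass at most one. Integration by parts, as in the proof of FGKPR's Theorem 3.1, gives
$$W_v(F_B)-W_v(F_A)=\int m_1\,d\alpha_1+\int m_2\,d\alpha_2.\tag{2}$$

**Proof of Proposition 2.3.** Each $m_i$ is continuous outside a countable set and vanishes for large $x$. The supremum of (2) over $\mathcal V_1$ is therefore $\operatorname{ess\,sup}T_1(F)$.

The set $\mathcal D$ is convex and weakly compact, and $\mathcal V_1$ is convex. The left side of (2) is affine and continuous in each of $F$ and $v$, with the supremum norm on $\mathcal V_1$. Sion's (1958) minimax theorem gives the formula in Part 1.

A supremum of continuous functions is lower semicontinuous, so the infimum over $\mathcal D$ is attained. It is zero exactly when some $F\in\mathcal D$ makes (2) non-positive on $\mathcal V_1$. On a bounded set, every continuous value function is a positive multiple of a member of $\mathcal V_1$. This condition is therefore LASD.

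For Part 2, let $H,H'$ be distribution functions with $\|H-H'\|_\infty\le t<1$. Their quantile functions satisfy $H'^{-1}(u+t)\ge H^{-1}(u)$ for $0<u<1-t$. Shifting a uniform variable by $t$ modulo one couples $Y\sim H$ and $Y'\sim H'$ so that $Y'\ge Y$ with probability at least $1-t$. By symmetry, another coupling gives $Y'\le Y$ with that probability.

Thus in any coupling of $Z_k$ and $Z_0$ we can replace one marginal so that $X_k$ moves weakly in a chosen direction, except with probability $t$. On the exceptional event, $v(X_k)$ changes by at most $2$. Exchanging $H$ and $H'$ completes the proof. ∎

### A.2 Results in Section 3

**Proof of Proposition 3.1.** Let $F_k$ be the law of $G_k^{-1}(u)-Q(1-u)$ for $u$ uniform on $(0,1)$. This expression is non-decreasing in $u$.

If $u<F_k(x)$, the expression is at most $x$, and taking $y=G_k^{-1}(u)$ gives $L_k(x)\ge2u-1$. If $u>F_k(x)$, it exceeds $x$, and the same choice gives $U_k(x)\le2u$. Hence $U_k/2\le F_k\le(1+L_k)/2$, and
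$$D\le\tfrac12+\tfrac12(L_A-U_B).$$
Under (1), this yields $m_1\le1/2$ and $m_2\le1$.

In the uniform example, $L_A(x)=U_B(x)=\min\{1,(x+\frac12)^+\}$, so (1) holds. Take $v(x)=\max\{-1,\min\{2x,1\}\}$, which lies in $\mathcal V_1$. Then
$$v(X_A)\le-1+2Z_A^++2(\tfrac12-Z_0)^+,\qquad v(X_B)\ge1-2(1-Z_B)^+-2(Z_0-\tfrac12)^+.$$
Each positive part has mean $1/8$, so $\Delta_v\ge1$. ∎

Both main lower bounds rest on the next lemma. Fix positive integers $d,K,N$ and numbers $S>0$ and $\mu\in(0,1]$. Divide $[-S,0]$ into $2dK$ closed intervals of equal length, called *sites*, and group them into $2d$ blocks of $K$ sites. A *configuration* $I=(I_1,\dots,I_{2d})$ selects one site from each block.

**Lemma A.1.** *Suppose each configuration $I$ is assigned a triple $G^I$ with the following property. For every $J\subset\{1,\dots,2d\}$ of size $d$, there are random variables $X_A,X_B$ with laws in $\mathcal D_A,\mathcal D_B$, and disjoint events $E_0$ and $E_j$, $j\in\{1,\dots,2d\}\setminus J$, such that:*

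1. *for each such $j$, $P(E_j)\le\mu/(2d)$, and $X_A,X_B\in I_j$ on $E_j$;*
2. *$P(E_0)=\mu/(2N)$, and $X_B\le-S$ and $X_A\ge0$ on $E_0$;*
3. *$X_B\le X_A$ outside these events.*

*If $V$ refutes LASD at every $G^I$, then*
$$|V|\ \ge\ \pi_V(2dKN)\ \ge\ (d+1)!\,(K/N)^{d+1}.$$

**Proof.** Write $v[I_j]$ for the increase of $v$ between the endpoints of $I_j$. For every $J$ of size $d$, the hypotheses give
$$\Delta_v(G^I)\le\frac{\mu}{2d}\sum_{j\notin J}v[I_j]-\frac{\mu}{2N}|v(-S)|.\tag{3}$$
If $v(-S)=0$, the right side is zero. We may therefore discard such $v$.

Call a site *marked* if $\lfloor Nv(x)/v(-S)\rfloor$ differs at its two endpoints. This integer decreases from $N$ to $0$ on $[-S,0]$, so at most $N$ sites are marked. On an unmarked site, $v$ increases by less than $|v(-S)|/N$.

If at most $d$ sites of $I$ are marked, choose $J$ to contain their indices. Then (3) is non-positive. So $v$ can refute LASD at $G^I$ only if $I$ contains $d+1$ marked sites. The number of such configurations is at most
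$$\binom N{d+1}K^{d-1}\le\frac{N^{d+1}K^{d-1}}{(d+1)!}.$$

The marked sites are determined by the answers to the $2dKN$ questions $(x,-S,i/N)$, where $x$ is the left endpoint of a site and $1\le i\le N$. The displayed bound thus applies jointly to all members of $V$ with a given answer vector. There are $K^{2d}$ configurations, and the result follows by division. ∎

Below, *a draw from ranks $(s,t)$* means $Q(u)$ with $u$ uniform on $(s,t)$.

**Proof of Theorem 3.2: the lower bound.** Let $[a,a+\eta]\subseteq[0,1]$ be a shortest interval of baseline probability at least $1/2$. It exists, and $\eta>0$, because $G_0$ is continuous. By minimality,
$$Q(u+\tfrac12)-Q(u)\ge\eta\qquad\text{for }0<u<\tfrac12.\tag{4}$$

*Construction.* Take $S=6dK$ and $\mu=1$, so that sites have length $3$. Put $\rho=1/(2N)$. Let $\xi$ be uniform on $[0,\tau]$, where $0<\tau<1$. Write $I_j=[s_j-1,s_j+2]$, and define $G^I\in\mathcal G$ by the following mixture.

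| Group | Probability | $Z_A$ | $Z_B$ |
|---|---|---|---|
| $j=1,\dots,2d$ | $(1-\rho)/(2d)$ each | $s_j+\xi$ | $s_j+\eta+\xi$ |
| $0$ | $\rho$ | $1+\xi$ | $-S-1+\xi$ |

Either outcome determines the group. Under every coupling, the changes in group $j\ge1$ lie in $I_j$. In group $0$ we have $X_A\ge0$ and $X_B\le-S$.

*The hypotheses of Lemma A.1.* Given $J$, let $u$ be uniform on $(0,\frac12)$ and independent of the group. For groups in $J$, use the baseline $Q(u)$ under $A$ and $Q(u+\frac12)$ under $B$. For the other $d$ groups $j\ge1$, exchange these choices. In group $0$, use a draw from $G_0$.

Both copies of the baseline have law $G_0$. By (4), $X_B\le X_A$ in the groups in $J$. The hypotheses hold with $E_j$ the event of belonging to group $j$.

*The size of the violation.* Take any $F\in\mathcal D$ and couplings that generate it. For $t\in[\tau,2\tau]$ put $y_j=s_j-a+t$, an interior point of $I_j$.

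In group $j$, the event $Z_0\ge a$ implies $X_A\le y_j$. The event $X_B\le y_j$ implies $Z_0\ge a+\eta-2\tau$. Every other group $i\ge1$ contributes equally to $F_A(y_j)$ and $F_B(y_j)$, and group $0$ contributes $-\rho$ to $D(y_j)$. Summing over $j$,
$$
\begin{aligned}
\sum_{j=1}^{2d}D(y_j)&\ge\big(P(Z_0\ge a)-\rho\big)-P(Z_0\ge a+\eta-2\tau)-2d\rho\\
&\ge\tfrac12-\theta(2\tau)-(2d+1)\rho.
\end{aligned}
$$
This holds for a whole interval of $t$, and $D(y_j)=m_1(-y_j)$. Therefore
$$\delta(G^I)\ge\frac1{4d}-\frac{\theta(2\tau)+(2d+1)\rho}{2d}.\tag{5}$$

Given $\epsilon>0$, fix $\tau$ and $N$ so that the last term is less than $\epsilon$. These choices do not depend on $K$. If $V$ has dimension at most $d$, then $\pi_V(2dKN)=O(K^d)$. For large $K$, Lemma A.1 shows that $V$ fails to refute LASD at some $G^I$. Hence $\gamma(V)>1/(4d)-\epsilon$. ∎

**Proof of Theorem 3.2: the upper bound.** We show that any refuting value function can be restricted to $d$ short windows and a window at the origin, at a cost of little more than $1/(4d)$.

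*Step 1: the family.* Fix positive integers $h,n,q$. Let $\sigma$ be a smooth distribution function supported on $[0,1]$. For integers $l\ge0$, let $\nu_l$ be the probability measure with distribution function $\sigma(nx-l)$.

Let $V$ consist of the value functions with $\alpha_i=\sum_la_{il}\nu_l$, where $a_{il}\in\{0,1/q,\dots,1\}$, and $a_{il}=0$ unless
$$l/n\in[0,2h)\cup[t_1,t_1+2h)\cup\dots\cup[t_d,t_d+2h).$$
Here $t_1,\dots,t_d$ are arbitrary non-negative integers. All members of $V$ are smooth.

Assign each $l$ to the first window that contains $l/n$. Each $v\in V$ is then a sum of $d+1$ terms, each specified by one of finitely many coefficient arrays and a location $t$.

For a fixed array and argument $x$, moving the location from $t$ to $t+1$ changes the term's value only if $|x|-2h-1<t<|x|$. On $M$ arguments, a movable term therefore takes $O(M)$ different vectors of values. There are $d$ movable terms, so $V$ has dimension at most $d$.

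Now let $G\in\mathcal G$ be a triple at which $V$ does not refute LASD.

*Step 2: cut points.* Since $0\le Z_0\le1$, every $F\in\mathcal D$ satisfies
$$G_k(x)\le F_k(x)\le G_k(x+1).\tag{6}$$
Let $H$ be the measure $G_A+G_B$, of mass $2$. For integers $c\ge1$ put
$$\omega(c)=H\big((c,c+2]\big)+H\big((-c-1,-c+1]\big).$$
Each point lies in at most two of these intervals, so $\sum_c\omega(c)\le4$.

For $i=1,2$, the family $V$ contains the function with $\alpha_i=\nu_{nc}$ and the other measure zero. This function does not refute LASD. By (2) and the compactness of $\mathcal D$, some $F'\in\mathcal D$ has $m_i(x)\le0$ at some $x\in[c,c+1]$. Comparing $F$ with $F'$ by means of (6) gives
$$m_i(c)\le\omega(c)\qquad\text{for every }F\in\mathcal D.\tag{7}$$

For each $j\ge1$ choose an integer $c_j\in((j-1)h,jh]$ with $\omega(c_j)\le4/h$. Put $C_0=[0,c_1)$ and $C_j=[c_j,c_{j+1})$. These cells have length less than $2h$.

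*Step 3: a bound on each cell.* For $j\ge1$ let
$$w_j=\tfrac12H\big((c_j,c_{j+1}]\cup(-c_{j+1},-c_j]\big),$$
so that $\sum_jw_j\le1$. By (6), the total variation of $m_i$ on $[c_j,c_{j+1}]$ is at most $2w_j+\omega(c_j)+\omega(c_{j+1})$.

Twice the value of a function on an interval is at most the sum of its endpoint values and its total variation. With (7), this gives
$$m_i(x)\le w_j+8/h\qquad\text{for all }x\in C_j,\ j\ge1,\ F\in\mathcal D.\tag{8}$$

*Step 4: keeping $d$ cells.* Take $v\in\mathcal V_1$. For $j\ge1$ put $\lambda_j=(\alpha_1+\alpha_2)(C_j)$ and $b_j=\sqrt{\lambda_jw_j}$. By the Cauchy–Schwarz inequality, $\sum_jb_j\le1$.

Let $J$ index the $d$ largest $b_j$, and let $b$ be the smallest of these. Then
$$\sum_{j\ge1,\ j\notin J}\lambda_jw_j\le b\sum_{j\ge1,\ j\notin J}b_j\le b(1-db)\le\frac1{4d}.$$
This is the sharp Stechkin-type inequality from sparse approximation (Foucart and Rauhut, 2013, Chapter 2).

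Let $\bar v\in\mathcal V_1$ be obtained by restricting $\alpha_1$ and $\alpha_2$ to $C_0\cup\bigcup_{j\in J}C_j$. By (2) and (8),
$$\Delta_v\le\Delta_{\bar v}+\frac1{4d}+\frac8h.$$

*Step 5: rounding.* For each restricted measure, round its mass on $[l/n,(l+1)/n)$ down to a multiple of $1/q$, and use the result as the coefficient of $\nu_l$. This gives $\tilde v\in V$.

At most $2hn(d+1)$ indices $l$ are involved. So $|\tilde v-\bar v|\le\zeta:=4hn(d+1)/q$ at all multiples of $1/n$. By monotonicity,
$$\bar v(x-1/n)-\zeta\le\tilde v(x)\le\bar v(x+1/n)+\zeta\qquad\text{for all }x.$$
Shifting $X_k$ by $1/n$ amounts to shifting $Z_0$, which changes $G_0$ by at most $\theta(1/n)$. Part 2 of Proposition 2.3 gives
$$\Delta_{\bar v}\le\Delta_{\tilde v}+2\zeta+4\theta(1/n).$$

We have $\Delta_{\tilde v}\le0$ by the choice of $G$. Taking suprema over $v$ and $G$,
$$\gamma(V)\le\frac1{4d}+\frac8h+4\theta(1/n)+\frac{8hn(d+1)}q.$$
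Choose $h$ and $n$ large, and then $q$ large. ∎

**Proof of Corollary 3.3.** Use a triple $G^I$ from the lower bound, with $\tau$ and $N$ chosen by (5). Choose $J$ of size $d$ containing every $j$ for which $[s_j-1,s_j+2)$ contains some $-x_i$. This is possible because these intervals are disjoint.

Under the coupling constructed for $J$, the event $X_A\le-x_i<X_B$ never occurs, so $D(-x_i)\le0$. Also $X_B\le0$, so $D(x_i)\le0$. ∎

**Proof of Corollary 3.4.** Put $d=\lceil1/(4\epsilon)\rceil-1\ge1$, so that $1/(4(d+1))<\epsilon<1/(4d)$.

Fix $\tau$ and $N$ so that the right side of (5) exceeds $\epsilon$. For large $R$ and $K=\lfloor(R-1)/(6d)\rfloor$, every $G^I$ lies in $\mathcal G_R$. Lemma A.1 gives a lower bound of order $R^{d+1}$.

For the upper bound, use the family of Step 1 with $d+1$ movable windows and gap below $\epsilon$. Changes lie in $[-R-1,R]$, so windows located at $t\ge R+1$ can be deleted. This leaves $O(R^{d+1})$ functions. ∎

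**Proof of Theorem 3.5.** For the lower bounds, we add two large groups that use up all but a thin slice of the baseline. The slice then plays the role of a narrow baseline.

*Step 1: construction.* For a large integer $d$, set
$$S=1,\qquad K=96\kappa^2,\qquad N=16\kappa^2d,\qquad \ell=\frac1{2dK},$$
$$\mu=\frac{\ell}{4\kappa},\qquad \eta=\frac{\mu}{2\kappa},\qquad \rho=\frac{\mu}{2N}.$$
Sites have length $\ell$. Put $u^\pm=(1\pm\mu)/2$ and $z^\pm=Q(u^\pm)$. For large $d$, A1 applies on $[u^-,u^+]$, and so $z^+-z^-\le\ell/4$.

Let $\xi$ have density $(1-|y|)^+$. Independently, let $Y^-$, $Y^0$ and $Y^+$ be draws from ranks $(0,u^-)$, $(u^-,u^+)$ and $(u^+,1)$. Let $x_j$ be the midpoint of $I_j$. The table defines $G^I$. Its last column specifies reference couplings.

| Group | Probability | $Z_A$ | $Z_B$ | Baseline under $A$, $B$ |
|---|---|---|---|---|
| low | $u^-$ | $-8+\xi+Y^-$ | $-8+\xi+Y^+$ | $Y^-,\ Y^+$ |
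| $j=1,\dots,2d$ | $\mu/(2d)$ each | $x_j+z^-+\ell\xi/4$ | $Z_A+\eta$ | $Y^0,\ Y^0$ |
| high | $u^--\rho$ | $3+\xi$ | $2+\xi$ | $Y^+,\ Y^-$ |
| $0$ | $\rho$ | $3+\xi$ | $-2+\xi$ | $Y^+,\ Y^-$ |

Both copies of the baseline have law $G_0$, and all policy outcomes lie in $[-9,4]$.

Under either policy, groups $1,\dots,2d$ contribute density bumps with disjoint supports. Each bump has Lipschitz constant $(\mu/2d)(4/\ell)^2=384\kappa$. The other groups together contribute a $1$-Lipschitz function. Hence $G^I\in\mathcal G_{R,\Lambda}$.

Since $\eta\le\ell/8$, in each group $j\ge1$ we have
$$Z_A-z\in I_j\quad\text{and}\quad Z_B-z\in I_j\qquad\text{for all }z\in[z^-,z^+].\tag{9}$$

*Step 2: the hypotheses of Lemma A.1.* Keep the reference couplings in the groups low, high and $0$. In the low group, $X_A=X_B$. In the high group, $X_A\ge X_B$. In group $0$, $X_A\ge0$ and $X_B\le-1$.

Given $J$, take $u$ uniform on $(u^-,\frac12)$. For groups in $J$, use the baseline $Q(u)$ under $A$ and $Q(u+\mu/2)$ under $B$. Exchange these choices in the other $d$ groups. This preserves both baseline laws.

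By A1, $Q(u+\mu/2)-Q(u)\ge\eta$, so $X_B\le X_A$ in the groups in $J$. Together with (9), this verifies the hypotheses. Any $V$ that refutes LASD at every $G^I$ therefore satisfies
$$|V|\ge\pi_V(3072\kappa^4d^2)\ge(d+1)!\,(6/d)^{d+1}\ge2^{d+1}.\tag{10}$$
The last step uses $(d+1)!\ge((d+1)/e)^{d+1}$.

*Step 3: the size of the violation.* Let $v$ be continuous and piecewise linear with $v(0)=0$. Give it slope one on $[-10,-6]\cup I_1\cup\dots\cup I_{2d}$ and slope zero elsewhere. Then $v/5\in\mathcal V_1$. Since $v$ is non-decreasing and $1$-Lipschitz,
$$
\begin{aligned}
v(Z_A-Z_0)&\le v(Z_A-z^+)+(z^+-Z_0)^+,\\
v(Z_B-Z_0)&\ge v(Z_B-z^-)-(Z_0-z^-)^+.
\end{aligned}\tag{11}
$$
The means of the right sides depend only on the marginals. The reference couplings attain equality in (11), as we now check.

- In the low group and in groups $j\ge1$, the baseline is at most $z^+$ under $A$ and at least $z^-$ under $B$. In each line of (11), both arguments of $v$ lie in one interval of slope one. This interval is $[-10,-6]$ for the low group, and $I_j$ for group $j$ by (9).
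- In the high group and in group $0$, the baseline is at least $z^+$ under $A$ and at most $z^-$ under $B$. The positive parts vanish. In each line, both arguments lie in $[0,\infty)$ or both lie in $[-4,-1]$, and $v$ is constant on each of these intervals.

Hence $\Delta_v(G^I)$ equals the mean of $v(X_B)-v(X_A)$ under the reference couplings. The low and high groups contribute zero. Groups $1,\dots,2d$ contribute $\mu\eta$ in total. Group $0$ contributes $-2d\ell\rho=-\mu\eta/2$. By Proposition 2.3,
$$\delta(G^I)\ge\frac{\mu\eta}{10}=\frac{\ell^2}{320\kappa^3}=\frac{c_\kappa}{d^2},\tag{12}$$
where $c_\kappa>0$ depends only on $\kappa$.

For small $\epsilon$, take the largest $d$ with $c_\kappa/d^2>\epsilon$. Then (10) and (12) give the lower bound in Part 1. If $V$ has finite dimension, $\pi_V$ grows polynomially, so (10) fails for large $d$. With (12), this proves Part 2.

*Step 4: the upper bound.* Consider functions on a fixed interval whose values, derivatives and Lipschitz constants of derivatives are uniformly bounded. Their metric entropy in the supremum norm is $O(\epsilon^{-1/2})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). The distribution functions $G_A$ and $G_B$ in $\mathcal G_{R,\Lambda}$ belong to such a class.

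The set $\{G\in\mathcal G_{R,\Lambda}:\delta(G)>\epsilon\}$ therefore contains an $\epsilon/8$-net of size at most $\exp(C\epsilon^{-1/2})$. For each net point $G'$, choose $v\in\mathcal V_1$ with $\Delta_v(G')>\epsilon$. If $G_A$ and $G_B$ are within $\epsilon/8$ of $G'_A$ and $G'_B$, Proposition 2.3 gives $\Delta_v(G)>\epsilon/2$. ∎

### A.3 Results in Section 4

**Proof of Corollary 4.1.** The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives
$$P(\|\mathbb G_k-G_k\|_\infty>r_k)\le2e^{-2n_kr_k^2}=p/3$$
for each $k$. By Proposition 2.3, $|\delta(\mathbb G)-\delta(G)|\le r$ with probability at least $1-p$. Since $\delta(G)=0$ under LASD, both claims follow. ∎
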